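# Approximating Multi-Objective Matroid Base Problems within Few Exchanges of the Supported Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a minimum weight base problem with $k\ge2$ positive linear objectives, the supported solutions (the optima of weighted sums) approximate the non-dominated front within a factor $k$, and in general no better. We ask how this factor improves when we also admit the bases that lie at most $h$ exchanges away from a supported one. We prove that it drops to at most $1+\frac{k-1}{h+1}$, for every matroid and weights of any magnitude. The least radius that guarantees a factor $1+\varepsilon$ lies strictly between $\frac{k-1}{\varepsilon}-k$ and $\frac{k-1}{\varepsilon}$. If all objectives are maximized, supported solutions guarantee nothing, but the same neighborhood achieves $1-\frac{k-1}{h+1}$. This is exactly optimal whenever $k-1$ divides $h+1$, and a positive factor is guaranteed if and only if $h\ge k-1$. The proof applies Sperner's lemma to the space of trade-offs.

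For integer weights on $m$ elements, we obtain a deterministic approximation scheme whose running time has degree $\frac{k-1}{\varepsilon}+O(k)$ in $m$. For minimization with constant $k$ and $\varepsilon\le1/2$, we also show that MOEA/D, given slightly perturbed weights and a suitable trade-off set, reaches a factor $1+\varepsilon$ in expected polynomial time of degree at most $2(k-1)/\varepsilon+2k$. Runs that start from optimal subproblem solutions can need degree $2(k-1)/\varepsilon-2k$.

## 1 Introduction

Weighted sums are a standard way to handle several objectives, since each of them can be passed to a single-objective solver. Their weakness is that they only reach the supported solutions, whose images lie on the convex hull of the non-dominated front. A common remedy is to search around these solutions in a second phase. This has been done for bi-objective spanning trees [1, 12], and it is the principle of two-phase Pareto local search [15]. The evolutionary algorithm MOEA/D [24] does it implicitly: once its subproblems are solved, it continues to mutate their optima and archives the non-dominated offspring.

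The first phase is well understood. Supported solutions give a $k$-approximation for $k$ minimized objectives, this factor is tight, and there is no analogous guarantee for maximization [4, 7]. Runtime analyses on spanning trees have accordingly concentrated on the extreme points of the convex hull [5, 16], with the whole front being treated in special cases, such as instances with very few distinct weights [22]. Do, Neumann, Neumann and Sutton [7] extended this line of work to the multi-objective minimum weight base problem. They showed that MOEA/D reaches the factor $k$ in expected polynomial time for constant $k$, and that single exchanges connect the supported bases. A recent analysis in a different setting finds that the archive of MOEA/D can approximate better than its weighted-sum optima [25].

In this paper, we ask what the second phase is worth on matroids: *how well is the front approximated by the bases within $h$ exchanges of a supported base?* To our knowledge, this question has not been studied. It is not obvious that a bounded radius helps at all, because a non-dominated base can be arbitrarily many exchanges away from every supported base. Known proximity theorems for matroids concern exact weights, and their bounds grow with the magnitude of the weights [9].

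We show that the answer is governed by $\theta=(k-1)/(h+1)$. For positive weights, radius $h$ guarantees a factor $1+\theta$ when all objectives are minimized, and $1-\theta$ when all are maximized. The case $h=0$ is the known factor $k$. Instances on graphic matroids show that the minimization bound gives the right radius up to an additive term smaller than $k$, and that the maximization bound is exact whenever $1/\theta$ is an integer.

Two algorithmic results follow for integer weights. The first is a deterministic approximation scheme consisting of Greedy runs, with $m^{O(k/\varepsilon)}$ oracle calls for $\varepsilon\le1$. The published schemes we know for general matroids take time $m^{O(k^2/\varepsilon)}$ deterministically [11], and $m^{O(k^{1.5}/\varepsilon)}$ [2] or at least $m^{\Omega(k/\varepsilon^2)}$ [6] with randomization. They treat one budget vector at a time, and the scheme of [11] can meet one budget exactly, which ours does not. Faster schemes exist for two objectives [8] and for spanning trees [18]. The second result determines, up to an additive $2k$, the exponent of the worst-case time that MOEA/D needs to reach a factor $1+\varepsilon$ after solving its subproblems. Here $k$ is constant, and the algorithm is given perturbed weights and a suitable trade-off set.

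Our proof builds on two existing ideas. One is to fix the heavy elements of a target solution [11, 19]. In those schemes the remaining heavy elements are deleted, which can move a weighted-sum optimum by arbitrarily many exchanges. We delete nothing, and we let the notion of heaviness depend on the trade-off. The other idea is to apply a fixed-point lemma to the coefficients of a weighted sum, as Igarashi and Meunier [13] and Barman et al. [3] do in fair division.

## 2 Preliminaries & Problem

We use standard matroid terminology [17]. An instance consists of a matroid on $E=\{1,\dots,m\}$ with rank function $r$ and rank $n$, where $0<n<m$, and a weight matrix $w\in\mathbb R_{>0}^{k\times m}$ with $k\ge2$. Either all $k$ objectives are minimized over the bases, or all are maximized. We identify subsets of $E$ with bit strings, so $wx$ is the image of $x$ and $w_ix$ is its $i$-th objective value. A set of rank $n$ is *spanning*.

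The weight vector of an element $e$ is $\mathbf w_e$, and $w_{\max}$ is the largest entry of $w$. We write $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector, and we compare vectors entrywise. For $c\in\mathbb R^m$, let $c(x)=\sum_{e\in x}c_e$. The set of trade-offs is $U=\{\lambda\in[0,1]^k:\sum_i\lambda_i=1\}$, and $w^{(\lambda)}=\lambda^\top w$.

**Definition 1.** A base is *supported* if it optimizes $w^{(\lambda)}$ for some $\lambda\in U$. It is *extreme* if, for some $\lambda\in U$, its image is the only image of an optimum of $w^{(\lambda)}$.

**Definition 2.** A spanning set $y$ *$\alpha$-approximates* a base $z$ if $wy\le\alpha\,wz$ in a minimization instance, or $wy\ge\alpha\,wz$ in a maximization instance. A collection is an *$\alpha$-approximation* if every base is $\alpha$-approximated by one of its members.

All approximating sets below are bases, except possibly in Section 6. There we minimize, so any base inside an approximating set is at least as good.

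**Definition 3.** For an integer $h\ge0$, let $\mathcal N_h$ be the set of bases $y$ with $|y\setminus x|\le h$ for some supported base $x$. Let $\rho(k,h)$ be the smallest $\alpha$ such that $\mathcal N_h$ is an $\alpha$-approximation in every minimization instance with $k$ objectives. Let $\sigma(k,h)$ be the largest such $\alpha$ for maximization instances.

Throughout the paper,
$$\theta:=\frac{k-1}{h+1}.$$

Given a permutation $\pi$ of $E$, Greedy scans the elements in this order and keeps each one that preserves independence. We denote the resulting base by $G(\pi)$. A permutation *sorts* $c\in\mathbb R^m$ if $c$ is non-decreasing along it (for minimization) or non-increasing along it (for maximization). For $H\subseteq E$, the permutation $\pi^H$ moves $H$ to the front and preserves the order within $H$ and within $E\setminus H$.

## 3 Approximation quality of the exchange neighborhood

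We begin with two standard properties of Greedy. The first bounds the effect of moving elements, and is related to the lemma on adjacent swaps in [7].

**Lemma 1.** For all $\pi$ and $H$, we have $G(\pi^H)\setminus G(\pi)\subseteq H$. If two permutations order all elements but one in the same way, their Greedy bases differ by at most one exchange.

*Proof.* Greedy keeps an element if and only if it is not spanned by its predecessors. If some elements are moved forward, every other element can only gain predecessors, so it cannot enter the base. This proves the first claim. For the second, one permutation arises from the other by moving a single element forward, and both bases have $n$ elements. ∎

The second property is Gale's elementwise optimality of Greedy [10], applied after fixing $H$.

**Lemma 2.** Let $\pi$ sort $c$, let $z$ be a base, let $H\subseteq z$, and let $y=G(\pi^H)$. Then $H\subseteq y$, and there is a bijection $\varphi:y\to z$ that fixes $H$ pointwise and satisfies $c_e\le c_{\varphi(e)}$ for all $e\in y$ (for minimization), or $c_e\ge c_{\varphi(e)}$ for all $e\in y$ (for maximization).

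*Proof.* The set $H$ is independent and is scanned first, so $H\subseteq y$. List $y\setminus H$ as $a_1,a_2,\dots$ and $z\setminus H$ as $b_1,b_2,\dots$, both in the order of $\pi$. Suppose that $b_j$ precedes $a_j$. By the augmentation property, some $b_l$ with $l\le j$ lies outside $H\cup\{a_1,\dots,a_{j-1}\}$ and can be added to it. Greedy would have kept $b_l$ before reaching $a_j$, a contradiction. Hence we can set $\varphi(a_j)=b_j$. ∎

With $H=\emptyset$, this shows that $G(\pi)$ is supported whenever $\pi$ sorts some $w^{(\lambda)}$. By Lemma 1, we then have $G(\pi^H)\in\mathcal N_{|H|}$.

An arbitrarily small change of the trade-off can reorder many elements at once. To avoid this, we give each element its own rounded copy of the trade-off, and we stagger the rounding so that the copies change one at a time.

We use Sperner's lemma [21] in the following form. Suppose that a simplex with $k$ corners is triangulated, and that each vertex is labeled with an index whose barycentric coordinate is positive at that vertex. Then some cell carries all $k$ labels.

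**Lemma 3.** For every map $\iota:\mathbb R^m\to\{1,\dots,k\}$ and every integer $L\ge1$, there are $\lambda\in U$ and $c^1,\dots,c^k\in\mathbb R^m$ such that

- (a) $|c^i_e-w^{(\lambda)}_e|\le 2kw_{\max}/L$ for all $i$ and $e$;
- (b) the vectors $c^i$ can be arranged in a sequence in which consecutive vectors differ in at most one entry;
- (c) $\iota(c^i)=i$ for every $i$ with $\lambda_i>1/L$.

*Proof.* Consider the simplex
$$\Delta=\{p\in\mathbb R^{k-1}:0\le p_1\le\dots\le p_{k-1}\le mL\}.$$
With $p_0=0$ and $p_k=mL$, its barycentric coordinates are $\mu_i(p)=(p_i-p_{i-1})/(mL)$. The hyperplanes $p_i\in\mathbb Z$ and $p_i-p_j\in\mathbb Z$ cut $\Delta$ into Kuhn's triangulation [14]. Its vertices are the integer points of $\Delta$. The vertices of each cell form a path that increases each of the $k-1$ coordinates once, by one.

For a vertex $p$ and an element $e$, define
$$p^{[e]}_j=m\left\lfloor\frac{p_j+e-1}{m}\right\rfloor,\qquad c_e(p)=\mu(p^{[e]})^\top\mathbf w_e .$$
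The rounding is monotone and fixes $0$ and $mL$, so $p^{[e]}\in\Delta$. It changes each coordinate by at most $m-1$. Increasing $p_j$ by one changes $p^{[e]}$ only if $m$ divides $p_j+e$, which holds for exactly one $e\in E$. Thus each step along the path of a cell changes at most one entry of $c(p)$.

We assign an index $i(p)$ to each vertex, reading indices cyclically. If all $\mu_i(p)$ are positive, let $i(p)=\iota(c(p))$. Otherwise, choose $i(p)=i$ with $\mu_i(p)=0<\mu_{i+1}(p)$. The labels $i(p)+1$ satisfy Sperner's condition. Therefore some cell has vertices $v^1,\dots,v^k$ with $i(v^i)=i$.

Set $\lambda=\mu(v^1)$ and $c^i=c(v^i)$. We have already shown (b). The points $(v^i)^{[e]}$ and $v^1$ differ by at most $m$ in each coordinate. Their barycentric coordinates thus differ by at most $2/L$, which gives (a). Finally, if $\iota(c^i)\ne i$, then $\mu_i(v^i)=0$, so $\lambda_i\le2/(mL)\le1/L$. This gives (c). ∎

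We now prove the main result. For each trade-off, we force the heavy elements of the target base into the Greedy solution. If all the resulting bases were bad, Lemma 3 would yield $k$ nearly identical bases that fail in different objectives. Their union would then be too heavy, or their intersection too light.

**Theorem 1.** For every instance, every $h\ge0$ and every base $z$, there are a trade-off $\lambda$ with positive entries, a permutation $\pi$ sorting $w^{(\lambda)}$, and a set $H\subseteq z$ with $|H|\le h$, such that $y=G(\pi^H)$ satisfies
$$wy\le(1+\theta)\,wz\quad\text{(minimization)},\qquad wy\ge(1-\theta)\,wz\quad\text{(maximization)}.$$
In particular, $\rho(k,h)\le1+\theta$ and $\sigma(k,h)\ge1-\theta$.

*Proof.* We first allow zero entries in $\lambda$. Let $\mathcal Y$ be the set of bases $G(\pi^H)$ such that $\pi$ sorts $w^{(\lambda)}$ for some $\lambda\in U$, $H\subseteq z$, and $|H|\le h$. Scaling the objectives by positive numbers does not change $\mathcal Y$, so we may assume $wz=\mathbf 1$.

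Suppose that no member of $\mathcal Y$ has the claimed property. Since $\mathcal Y$ is finite, there is $\tau>1/(h+1)$ such that every $y\in\mathcal Y$ satisfies
$$\max_i w_iy>1+(k-1)\tau\quad\text{or}\quad\min_i w_iy<1-(k-1)\tau,\tag{1}$$
for minimization and maximization respectively.

For $c\in\mathbb R^m$, let $\pi_c$ sort $c$ with ties broken by index, and define
$$H_c=\{e\in z:c_e>\tau\},\qquad y_c=G(\pi_c^{H_c}).$$
Let $\iota(c)$ be an objective in which $y_c$ has its worst value. Changing one entry of $c$ affects the position in $\pi_c^{H_c}$ of only that element relative to the others. By Lemma 1, it changes $y_c$ by at most one exchange.

Apply Lemma 3 for $L=1,2,\dots$. Pass to a subsequence along which the trade-offs converge to some $\lambda\in U$ and, for each $i$, the pair $(\pi_{c^i},H_{c^i})$ is a constant pair $(\pi_i,H_i)$. Let $y_i=G(\pi_i^{H_i})$ and $c=w^{(\lambda)}$, so that $c(z)=1$. By (a), each $c^i$ converges to $c$. Hence $\pi_i$ sorts $c$, and
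$$c_e\ge\tau\ \text{ for } e\in H_i,\qquad c_e\le\tau\ \text{ for } e\in z\setminus H_i.\tag{2}$$
It follows that $|H_i|\le1/\tau<h+1$, so $y_i\in\mathcal Y$. By (c), whenever $\lambda_i>0$, the base $y_i$ attains the value in (1) in objective $i$. By (b), the bases $y_1,\dots,y_k$ can be arranged so that consecutive ones differ by at most one exchange. Let $\varphi_i:y_i\to z$ be the bijection of Lemma 2 for $\pi_i$, $c$ and $H_i$.

*Minimization.* Let $Y=\bigcup_iy_i$. Then $|Y|\le n+k-1$, so $|Y\setminus y_1|\le k-1$. Take $e\in Y\setminus y_1$, say with $e\in y_i$.

- If $e\notin H_i$, then $\varphi_i(e)\in z\setminus H_i$, so $c_e\le c_{\varphi_i(e)}\le\tau$ by (2).
- If $e\in H_i$, then $e\in z\setminus H_1$ because $H_1\subseteq y_1$. Again $c_e\le\tau$.

Since $c(y_1)\le c(z)=1$, we obtain
$$1+(k-1)\tau\ \ge\ c(Y)=\sum_i\lambda_i\,w_iY\ \ge\ \sum_i\lambda_i\,w_iy_i\ >\ 1+(k-1)\tau,$$
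a contradiction.

*Maximization.* Let $Y=\bigcap_iy_i$ and $D=y_1\setminus Y$, so that $|D|\le k-1$. Take $e\in D$.

- If $e\notin H_1$, then $\varphi_1(e)\in z\setminus H_1$.
- If $e\in H_1$, then $\varphi_1(e)=e$. Some $y_j$ misses $e$, so $e\in z\setminus H_j$.

In both cases $c_{\varphi_1(e)}\le\tau$ by (2). Therefore
$$1-(k-1)\tau\ \le\ 1-c(\varphi_1(D))=c(\varphi_1(Y))\ \le\ c(Y)\ \le\ \sum_i\lambda_i\,w_iy_i\ <\ 1-(k-1)\tau,$$
again a contradiction.

To make the trade-off positive, apply what we have proved to the objectives $w_i+\eta\sum_jw_j$ with $\eta>0$. A permutation that sorts their scalarization at $\lambda$ also sorts $w^{(\lambda')}$ for the positive trade-off $\lambda'=(\lambda+\eta\mathbf 1)/(1+k\eta)$. Some pair $(\pi,H)$ works for a sequence of values $\eta\to0$, and the required inequality passes to the limit. ∎

For example, in every bi-objective minimum spanning tree instance, one exchange improves the guarantee from $2$ to $3/2$, and two exchanges improve it to $4/3$.

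## 4 Tightness of the exchange radius

In all instances of this section, $E$ is divided into parts, and a base picks one element from each part. These are the spanning trees of a path with parallel edges. A base is optimal for $w^{(\lambda)}$ exactly when it picks a best element of each part. Adding the same vector to all elements does not change the supported bases, and we use this to make the weights positive.

The first construction has many small exchanges that become attractive only after several large, harmful exchanges have been made.

**Lemma 4.** Let $\alpha\ge1$ satisfy $\alpha(\alpha-1)<\theta$. There is $\gamma>0$ such that, for every $t\ge1$, some minimization instance with $h+1$ large parts and $t$ small parts has the following properties. It has $m=k(h+1)+2t$ elements and a base $z=A\cup V$, with $A$ in the large parts and $V$ in the small parts, such that

- (i) every supported base is disjoint from $A$ or from $V$;
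- (ii) every spanning set that $\alpha$-approximates $z$ meets the large parts exactly in $A$ and contains at least $\gamma t$ elements of $V$.

*Proof.* Choose rationals $\beta>\alpha$ and $\delta>0$ with $\beta(\beta-1)<\theta$ and $\alpha':=\alpha(1+\delta)<\beta$.

- Each large part has an element $a$ of weight $\mathbf e_k/(h+1)$, and elements $b_i$ of weight $\beta\mathbf e_i$ for $i<k$.
- Each small part has an element $u$ of weight $(\beta-1)\mathbf e_k/t$, and an element $v$ of weight $(\mathbf 1-\mathbf e_k)/t$.

Add $(\delta/n)\mathbf 1$ to every element. Let $A$ and $V$ consist of the elements $a$ and $v$ respectively. Then $wz=(1+\delta)\mathbf 1$.

Suppose that an optimum of $w^{(\lambda)}$ contains some $v$. Then $\sum_{i<k}\lambda_i\le(\beta-1)\lambda_k$. Hence $\lambda_k>0$ and
$$\beta\min_{i<k}\lambda_i\le\frac{\beta(\beta-1)}{k-1}\lambda_k<\frac{\lambda_k}{h+1}.$$
So in every large part, some $b_i$ is strictly lighter than $a$. This proves (i).

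A spanning set that $\alpha$-approximates $z$ has all objective values at most $\alpha'<\beta$. It therefore contains no $b_i$, and so it contains $A$. By objective $k$, it contains at most $t(\alpha'-1)/(\beta-1)$ elements $u$. It contains $v$ in every other small part, which proves (ii) with $\gamma=(\beta-\alpha')/(\beta-1)$. ∎

**Theorem 2.** The value $\rho=\rho(k,h)$ satisfies $\rho(\rho-1)\ge\theta$ and $\rho\ge\lfloor k/(h+1)\rfloor$.

*Proof.* Let $\alpha\ge1$ with $\alpha(\alpha-1)<\theta$, and take $t\ge(h+1)/\gamma$ in Lemma 4. A base that $\alpha$-approximates $z$ has at least $h+1$ elements in each of $A$ and $V$. By (i), it is not in $\mathcal N_h$. This proves the first bound.

For the second, let $s=\lfloor k/(h+1)\rfloor\ge1$, and choose disjoint sets $J_1,\dots,J_{h+1}$ of $s$ objectives each. Part $j$ has an element $a_j$ of weight $\sum_{i\in J_j}\mathbf e_i+2\delta\mathbf 1$, and an element of weight $s\mathbf e_i+\delta\mathbf 1$ for each $i\in J_j$. Under every trade-off, $a_j$ is heavier than the average of the other elements of its part, so no supported base contains it.

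Every member of $\mathcal N_h$ thus misses some $a_j$ and has an objective value of at least $s$. The base $\{a_1,\dots,a_{h+1}\}$ has all values at most $1+2(h+1)\delta$. Let $\delta\to0$. ∎

**Corollary 1.** For all $k\ge2$ and $h\ge0$, we have $\frac25\theta\le\rho(k,h)-1\le\theta$. For every $\varepsilon>0$, the least radius $h_\varepsilon$ with $\rho(k,h_\varepsilon)\le1+\varepsilon$ satisfies
$$\frac{k-1}{\varepsilon}-k<h_\varepsilon<\frac{k-1}{\varepsilon}.$$
In particular, for two objectives and an integer $q\ge1$, the least radius that guarantees $1+1/q$ is exactly $q-1$.

*Proof.* If $\theta\le3$, then $\rho-1<\frac25\theta$ would give $\rho(\rho-1)<\frac{22}{25}\theta$, contradicting Theorem 2. If $\theta>3$, then $\rho-1\ge\lfloor\theta\rfloor-1\ge\theta/2$.

Theorem 1 gives $h_\varepsilon\le\lceil(k-1)/\varepsilon\rceil-1$. Theorem 2 gives
$$h_\varepsilon+1\ge\frac{k-1}{\varepsilon(1+\varepsilon)}=\frac{k-1}{\varepsilon}-\frac{k-1}{1+\varepsilon}>\frac{k-1}{\varepsilon}-(k-1).\qquad∎$$

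For maximization, a similar construction matches Theorem 1 exactly.

**Theorem 3.** Let $q=\lceil(h+1)/(k-1)\rceil$. Then $\sigma(k,h)\le1-1/q$.

*Proof.* Fix $\delta>0$ and a positive integer $t\ge h/\delta$.

- For each $i<k$, take $q$ parts $\{a,b\}$, where $a$ has weight $\mathbf e_i/q$ and $b$ has weight $(2/\delta)\mathbf e_k$.
- Take $t$ further parts $\{u,v\}$, where $u$ has weight $\delta(\mathbf 1-\mathbf e_k)/t$ and $v$ has weight $\mathbf e_k/t$.

The base $z$ of all elements $a$ and $v$ has image $\mathbf 1$. If an optimum of $w^{(\lambda)}$ contains some $v$, then $\lambda_k\ge\delta\sum_{i<k}\lambda_i$. Then $\lambda_k>0$ and $(2/\delta)\lambda_k>\lambda_i/q$ for all $i<k$, so this optimum contains no $a$.

Let $y$ be within $h$ exchanges of a supported base $x$. If $y$ misses an element $a$ that belongs to objective $i$, then $w_iy\le1-1/q+\delta$. Otherwise, $y$ contains all $q(k-1)\ge h+1$ elements $a$. In that case $x$ contains some $a$, and hence no $v$. So $y$ contains no $b$ and at most $h$ elements $v$, which gives $w_ky\le\delta$.

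After adding $(\delta/n)\mathbf 1$ to every element, each $y\in\mathcal N_h$ has an objective value of at most $1-1/q+2\delta$, while $wz\ge\mathbf 1$. Let $\delta\to0$. ∎

Theorems 1 and 3 together give the following.

**Corollary 2.** If $k-1$ divides $h+1$, then $\sigma(k,h)=1-\frac{k-1}{h+1}$. In particular, $\sigma(2,h)=\frac{h}{h+1}$ for all $h$. Moreover, $\sigma(k,h)>0$ if and only if $h\ge k-1$.

For minimization at radius $0$, the extreme solutions are as good as all supported ones [7]. This is no longer true at larger radii.

**Observation 1.** For all $k\ge2$, $h\ge0$ and $\alpha<k$, there is a minimization instance in which the bases within $h$ exchanges of an extreme base are not an $\alpha$-approximation.

*Proof.* Let $k$ divide $n$, and take $n$ parts, each with elements of weights $\mathbf e_i+\delta\mathbf 1$ for $i=1,\dots,k$. An extreme base makes the same choice in every part. Any base within $h$ exchanges of it has an objective value of at least $n-h$. A balanced base has image $(n/k+n\delta)\mathbf 1$. Take $n$ large and $\delta$ small. ∎

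## 5 Deterministic computation of an approximate front

From here on, the weights are positive integers and the matroid is given by an oracle. The instance of Observation 1 has exponentially many supported bases, so we cannot simply enumerate $\mathcal N_h$. We remove such degeneracy by a perturbation that is too small to affect the guarantee.

Call $w$ *generic* if, for every forest on the vertex set $E$ with at most $k$ edges, the vectors $\mathbf w_e-\mathbf w_f$ over its edges $\{e,f\}$ are linearly independent.

**Lemma 5.** In time $m^{O(k)}\operatorname{poly}(\log w_{\max})$, one can compute generic positive integer weights $\tilde w$ with $\log\tilde w_{\max}=O(\log w_{\max}+k^2\log m)$ and the following property. For every $h\le m$, a spanning set that approximates a base under $\tilde w$ with the factor of Theorem 1 also does so under $w$.

*Proof.* Let $\delta=1/((k+m)mw_{\max})$ and $K=(km^{2k})^k/\delta$. For $e=1,\dots,m$ in turn, set
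$$\tilde{\mathbf w}_e=K\mathbf w_e+(s,s^2,\dots,s^k)^\top$$
for some $s\in\{1,\dots,km^{2k}\}$. We choose $s$ so that $\tilde{\mathbf w}_e$ avoids every affine subspace $\tilde{\mathbf w}_f+T$, where $f<e$ and $T$ is spanned by at most $k-1$ differences of earlier vectors. There are at most $m^{2k-1}$ such subspaces. Each lies in a hyperplane and so excludes at most $k$ values of $s$. Hence a valid $s$ exists, and exhaustive search finds it.

We show genericity by induction on the number of edges of the forest. The number of edges and the span of their difference vectors depend only on the vertex sets of the components. We may therefore assume that the largest non-isolated vertex $e$ is a leaf. The other edges give independent vectors by induction. The vector of the edge at $e$ lies outside their span by the choice of $\tilde{\mathbf w}_e$.

Finally, $Kw\le\tilde w\le Kw+\delta K\le(1+\delta)Kw$ entrywise. So $\tilde wy\le(1+\theta)\tilde wz$ implies
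$$(h+1)w_iy\le(h+k)w_iz+\delta(h+k)w_iz .$$
The last term is smaller than $1$ and the others are integers, so it can be dropped. For maximization with $\theta<1$, we likewise get
$$(h+1)w_iy+\delta(h+1)w_iy\ge(h+2-k)w_iz,$$
and the term containing $\delta$ is again smaller than $1$. The case $\theta\ge1$ is trivial. ∎

For generic weights, the permutations in Theorem 1 correspond to the cells of the hyperplane arrangement used in [7].

**Lemma 6.** Let $w$ be generic, and let $\Pi$ be the set of permutations that sort $w^{(\lambda)}$ for some positive $\lambda\in U$. Then $|\Pi|\le m^{2(k-1)}$. Each $\pi\in\Pi$ has a trade-off $\lambda_\pi$, with common denominator at most $k(k!\,w_{\max}^k)^k$, such that $\pi$ sorts $w^{(\lambda_\pi)}$ without ties. The set $\Pi$ and these trade-offs can be computed in time $m^{O(k)}\operatorname{poly}(\log w_{\max})$.

*Proof.* Let $\pi$ sort $w^{(\lambda)}$ with $\lambda$ positive. The tied pairs that are consecutive in $\pi$ form a forest, and their difference vectors are orthogonal to $\lambda$. By genericity, there are at most $k-1$ such pairs and their vectors are independent. We can thus move $\lambda$ slightly so as to break all ties in the order of $\pi$, and then renormalize.

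It follows that the members of $\Pi$ correspond bijectively to the cells into which the $\binom m2$ hyperplanes $\lambda^\top(\mathbf w_e-\mathbf w_f)=0$ divide the interior of $U$. There are at most $\sum_{i<k}\binom{m(m-1)/2}{i}\le m^{2(k-1)}$ cells [23]. They can be listed by inserting the hyperplanes one at a time and testing each current cell by linear programming.

By Cramer's rule, each vertex of a cell has a common denominator of at most $k!\,w_{\max}^k$. We take $\lambda_\pi$ to be the average of $k$ affinely independent vertices, which lies in the interior of the cell. ∎

**Algorithm 1** (input: an instance and a radius $h$)

1. Compute $\tilde w$ by Lemma 5, and compute $\Pi$ for $\tilde w$ by Lemma 6.
2. Return $\{G(\pi^H):\pi\in\Pi,\ H\subseteq E,\ |H|\le h\}$.

**Theorem 4.** For positive integer weights, Algorithm 1 returns a $(1+\theta)$-approximation for minimization and a $(1-\theta)$-approximation for maximization. It runs Greedy at most $2m^{h+2(k-1)}$ times. In particular, a factor $1\pm\varepsilon$ is obtained deterministically in time $m^{(k-1)/\varepsilon+O(k)}\operatorname{poly}(\log w_{\max})$ in the oracle model.

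*Proof.* If $h>m$, every base is returned. Otherwise, apply Theorem 1 to $\tilde w$ and transfer the guarantee by Lemma 5. There are at most $2m^h$ choices of $H$. For the last claim, take $h=\lceil(k-1)/\varepsilon\rceil-1$. ∎

## 6 MOEA/D with weight scalarization

We now apply the results to the MOEA/D studied in [7]. In this section, all objectives are minimized and $k$ is constant.

### 6.1 Description

The algorithm takes a finite trade-off set $\Lambda\subset U$ and a neighborhood size $N\ge1$. It uses the fitness functions
$$f_\lambda(x)=m(n-r(x))w_{\max}+w^{(\lambda)}x,\qquad g(x)=m(n-r(x))w_{\max}\mathbf 1+wx .$$
The minimizers of $f_\lambda$ are the minimum weight bases for $w^{(\lambda)}$. Each $\lambda\in\Lambda$ has a population $P_\lambda$, which initially holds one random string. An iteration performs the following steps for each $\lambda\in\Lambda$.

1. Pick a uniformly random member of $P_\lambda$, and flip each bit independently with probability $1/m$ to obtain $y$.
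2. Offer $y$ to the $N$ trade-offs nearest to $\lambda$, including $\lambda$ itself. For each such $l$, the string $y$ replaces $P_l$ if it is strictly better under $f_l$. It joins $P_l$ in case of a tie, and duplicate images are removed.
3. Add $y$ to the archive $S$, and keep only the members that are non-dominated under $g$.

Time is the number of offspring generated. We use the following bound from [7, Theorem 3], which builds on [20]. If each trade-off in $\Lambda$ has a common denominator of at most $d$, then all $f_\lambda$ are minimized within expected time
$$O\big(|\Lambda|\,m^2\log(m\,d\,w_{\max})\big).\tag{3}$$

### 6.2 Expected time to approximate the front

**Theorem 5.** Consider a minimization instance with positive integer weights, and let $1\le h\le m$. Run MOEA/D with any $N\ge1$ on the weights $\tilde w$ of Lemma 5, using the trade-offs $\Lambda=\{\lambda_\pi:\pi\in\Pi\}$ of Lemma 6 for $\tilde w$. Its archive becomes and remains a $(1+\theta)$-approximation for $w$ within expected time
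$$O\big(m^{2(h+k-1)}(h\log m+\log w_{\max})\big).$$
If $w$ is generic, the same holds without the perturbation.

*Proof.* By (3) and Lemmas 5 and 6, all subproblems are solved within expected time $O(m^{2k}\log(mw_{\max}))$. From then on $P_{\lambda_\pi}=\{G(\pi)\}$, because distinct element weights give a unique minimum weight base.

Fix $\pi\in\Pi$ and $H$ with $|H|\le h$. By Lemma 1, $G(\pi^H)$ differs from $G(\pi)$ in at most $2h$ bits. Each iteration therefore generates it with probability at least $p=m^{-2h}/4$. There are at most $T=2m^{h+2(k-1)}$ pairs $(\pi,H)$, and the probability that one of these bases is still missing after $j$ iterations is at most $Te^{-pj}$. Hence all are generated within $O(p^{-1}\log T)=O(hm^{2h}\log m)$ expected iterations. Each iteration creates at most $m^{2(k-1)}$ offspring.

Once a base $y$ has been generated, the archive always contains some $s$ with $g(s)\le g(y)=\tilde wy\le n\tilde w_{\max}\mathbf 1$. As $n<m$, the set $s$ is spanning, and so $\tilde ws\le\tilde wy$. Theorem 1 and Lemma 5 complete the proof. ∎

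### 6.3 A lower bound for runs with solved subproblems

Next we show that no choice of trade-offs can substantially shorten this second phase.

**Theorem 6.** Fix $h\ge0$ and $\alpha\ge1$ with $\alpha(\alpha-1)<\theta$. There are arbitrarily large minimum spanning tree instances on multigraphs, with integer weights $O(m^2)$, for which the following holds for every $\Lambda$ and $N$. If each $P_\lambda$ initially consists of minimizers of $f_\lambda$, and the archive contains no other solutions, then MOEA/D needs expected time at least $m^{2(h+1)}$ to obtain an $\alpha$-approximation for $w$. This holds whether it is run on $w$ or on $\tilde w$.

*Proof.* Take the instance of Lemma 4 with $t$ large. Multiply its weights by a suitable constant multiple of $tn$ to make them integers.

Property (i) survives the perturbation. Indeed, the proof of Lemma 4 shows that
$$\max\Big\{\sum_{i<k}\lambda_i-(\beta-1)\lambda_k,\ \ \frac{\lambda_k}{h+1}-\beta\min_{i<k}\lambda_i\Big\}$$
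is positive on $U$. By compactness, it is at least some $\mu>0$ that does not depend on $t$. After scaling, for every $\lambda$, either each $u$ is lighter than its $v$ by at least $\mu$, or each $a$ is heavier than some $b_i$ in its part by at least $\mu$. The entries of $\tilde w/K$ and $w$ differ by at most $1/m^2$, so these comparisons persist for large $t$.

The populations only ever contain minimizers, so every parent is disjoint from $A$ or from $V$. By (ii), no parent $\alpha$-approximates $z$. Consider the probability that an offspring does.

- If the parent is disjoint from $A$, mutation must add $a$ and remove the parent's element in each large part. These $2(h+1)$ bits all flip with probability $m^{-2(h+1)}$.
- If the parent is disjoint from $V$, mutation must flip at least $j=\lceil\gamma t\rceil$ bits. This has probability at most $\binom mjm^{-j}\le1/j!$, which is below $m^{-2(h+1)}$ for large $t$.

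Each offspring thus succeeds with probability at most $m^{-2(h+1)}$, whatever the history, and the claim follows. ∎

**Corollary 3.** Fix $k\ge2$ and $0<\varepsilon\le1/2$. In the setting of Theorem 5, MOEA/D reaches a $(1+\varepsilon)$-approximation in expected time $O(m^{2(k-1)/\varepsilon+2k-2}\log(mw_{\max}))$. When started from solved subproblems, it needs expected time at least $m^{2(k-1)/\varepsilon-2k}$ on some arbitrarily large instances, for every trade-off set.

*Proof.* For the upper bound, use Theorem 5 with $h=\lceil(k-1)/\varepsilon\rceil-1$. For the lower bound, use Theorem 6 with $h+1$ equal to the largest integer below $(k-1)/(\varepsilon(1+\varepsilon))$. This integer is positive and exceeds $(k-1)/\varepsilon-k$. ∎

## 7 Conclusion

We have quantified the benefit of searching around the supported bases of a matroid. With $k$ positive linear objectives, all minimized or all maximized, radius $h$ gives a relative error of at most $(k-1)/(h+1)$. For minimization, this determines the required radius up to an additive term smaller than $k$. For maximization, the bound is exact whenever $k-1$ divides $h+1$.

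The result does not extend to bipartite matchings. Consider a long even cycle whose edges alternate between weights $(1,0)$ and $(0,1)$, with both objectives maximized. Only the two perfect matchings are supported, so every matching at bounded distance from them has bounded value in one objective. Yet some matching achieves almost half of the optimum in both.

Three questions remain open. The first is the exact value of $\rho(k,h)$ for $h\ge1$; for instance, our bounds place $\rho(2,1)$ between $(1+\sqrt3)/2$ and $3/2$. The second is the value of $\sigma(k,h)$ when $h\ge k-1$ and $k-1$ does not divide $h+1$. The third is whether Theorem 6 also holds under random initialization.
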